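# Gain Limits of Complex Droop Control in Power Networks With Non-Uniform $r/\ell$ Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this letter, we ask how far the almost global stability condition of He, Häberle, Subotić, and Dörfler for complex droop control can be relaxed. For static lines and converters with equal setpoints and loads, their condition reads $\chi<1$, where $\chi$ is the effective voltage gain divided by the algebraic connectivity. In this setting, we prove that $\chi<4/3$ suffices for arbitrary $r/\ell$ ratios and that no constant above $3/2$ does. If all impedance angles equal the rotation angle of the controller, then $\chi<2$ suffices. This larger margin is not robust: for every bound on $\chi$ above $(1+\sqrt{13})/3\approx1.535$, we construct networks with arbitrarily small angle mismatch that have a spurious stable steady state. The constant is exact: for every smaller bound, all spurious steady states are unstable once the mismatch is below a network-independent tolerance. The examples are large and finely tuned. Finally, a three-bus example shows that the original condition cannot be improved by any constant factor if unequal loads and large mismatch are allowed.

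## I. Introduction

Grid-forming converters must agree on a frequency and a voltage profile using only local measurements. Dispatchable virtual oscillator control (dVOC), also known as complex droop control, achieves this from almost every initial state, provided that voltage regulation is slow relative to the network coupling. This proviso limits the voltage gain, so it matters how much of it is necessary.

The first guarantees assumed a common $r/\ell$ ratio on all lines [1], [2]. He, Häberle, Subotić, and Dörfler [3] removed this assumption and allowed drooped steady states. Their condition uses the algebraic connectivity of the real part of the rotated admittance matrix, so a small spread of impedance angles costs only a small part of the certified gain. Later work treats grid-connected operation [4], [5]. For the closely related Stuart–Landau networks with real weights, [6, Thm. 3] proves synchronization when the gain is below the algebraic connectivity, which is the threshold of [3], while [7] restricts the initial phases. These results do not locate the true limit for non-uniform networks.

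In this letter, we study that limit for static lines and equally loaded converters. In terms of a gain ratio $\chi$, for which [3] requires $\chi<1$, we obtain the following thresholds.

| Mismatch of impedance angles | Property guaranteed on all networks | Threshold for $\chi$ |
|---|---|---|
| zero | almost global stability | at least $2$ |
| positive, tending to zero | no spurious stable steady state | exactly $(1+\sqrt{13})/3$ |
| arbitrary, below $\pi/2$ | almost global stability | between $4/3$ and $3/2$ |

The worst-case gain limit is therefore discontinuous at uniform $r/\ell$ ratios. Our counterexamples start from an unstable circulating flow on a ring. We stabilize it by attaching an arbitrarily small fraction of converters that remain at zero voltage.

Several ingredients are borrowed. The construction combines Gasymov's potentials with one-sided Fourier series [8] and the exponential interpolation used in strong stabilization [9]. The ring is linearized as in the Eckhaus instability [10]. The stability proofs use invariant quadratic cones [11] and an averaging of test vectors in the spirit of [12].

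Section II formulates the problem, and Section III proves the results in the table. Section IV gives two examples, one of them with unequal loads. Section V concludes, and the Appendix contains four lemmas.

*Notation:* We write $j=\sqrt{-1}$. Products, powers, and moduli of vectors are entrywise, and scalars are identified with constant vectors. The average of the entries of $\xi\in\mathbb C^N$ is $E\xi$. Unless stated otherwise, $\mathbb C^N$ is a real vector space with inner product $\langle\xi,\xi'\rangle=\Re E(\bar\xi\xi')$ and norm $\|\cdot\|$. The unit circle is $\mathbb T$, and $\int_{\mathbb T}$ is the average over it. We set $\mathcal H=\{\mu\in\mathbb C:\Re\mu\le1\}$.

## II. Modeling and Problem Statement

### A. Power Network and Complex Droop Control

Consider $N\ge2$ converters joined by a connected network of static resistive-inductive lines, with Laplacian admittance matrix $Y$. Line $kl$ has impedance angle $\varphi_{kl}\in[0,\pi/2]$. The closed loop of [3] is

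$$
\dot v_k=j\omega_0v_k+\eta e^{j\varphi}\big(\varsigma_kv_k-(Yv)_k\big)+\eta\alpha\big(1-|v_k|^2/v_k^{\star2}\big)v_k. \tag{1}
$$

Here $\eta,\alpha>0$ are gains, $\varphi\in[0,\pi/2]$ is the rotation angle, and $v_k^\star$ is the voltage setpoint. The conjugated normalized power setpoint $\varsigma_k$ includes the local shunt load. We define the *mismatch*

$$\theta=\max_{kl}|\varphi-\varphi_{kl}|$$

and assume $\theta<\pi/2$ throughout. Let $\lambda_2>0$ be the second smallest eigenvalue of $\Re(e^{j\varphi}Y)$.

Suppose that the dominant eigenvector of $e^{j\varphi}(\operatorname{diag}(\varsigma)-Y)$ has phase differences at most $\bar\delta<\pi/2$ and amplitude ratios within $\bar\gamma<1$ of one. Suppose also that the voltage setpoints are proportional to its amplitudes. By [3, Thm. 2], the corresponding nonzero synchronous steady state is almost globally asymptotically stable if

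$$
\max_k\Re(e^{j\varphi}\varsigma_k)+\alpha<\tfrac{1+\cos\bar\delta}{2}(1-\bar\gamma)^2\lambda_2. \tag{2}
$$

### B. Statement of the Gain Problem

**Condition 1 (Equal loading).** All converters have the same setpoints $\varsigma$ and $v^\star$, and $a:=\Re(e^{j\varphi}\varsigma)+\alpha>0$.

Under Condition 1, the dominant eigenvector is constant. With $\bar\delta=0$ and $\bar\gamma\to0$, inequality (2) becomes $\chi<1$ for the *gain ratio* $\chi:=a/\lambda_2$.

We pass to a rotating frame, measure time in units of $1/(\eta a)$, and measure voltage in units of $v^\star\sqrt{a/\alpha}$. Then (1) reads

$$
\dot v=-Lv+(1-|v|^2)v,\qquad L=G+jB=e^{j\varphi}Y/a. \tag{3}
$$

The Laplacian $L$ has line weights $w_{kl}$ with $\arg w_{kl}=\varphi-\varphi_{kl}$. The second smallest eigenvalue of $G$, called the *gap*, is $1/\chi$. Conversely, any weights with arguments in $[\varphi-\pi/2,\varphi]$ are realized by resistive-inductive lines.

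The desired operating set $\mathcal T$ consists of the constant vectors of modulus one. *Almost global stability* means that $\mathcal T$ is Lyapunov stable and attracts all initial states outside a null set.

A *steady state* is a solution $e^{j\omega t}v$ of (3). Its Jacobian in the co-rotating frame is

$$
J=I-j\omega-L-H(v),\qquad H(v)\xi:=|v|^2\xi+2v\,\Re(\bar v\xi).
$$

The operator $H(v)$ is symmetric and positive semidefinite.

**Definition 1.** A steady state is *spurious* if $v$ is not constant. It is *exponentially stable* if $J$ has an algebraically simple zero eigenvalue, caused by rotation, and all other eigenvalues have negative real parts.

An exponentially stable spurious steady state has an orbit that attracts an open set, so it rules out almost global stability. The states in $\mathcal T$ are always exponentially stable. Indeed, at $v=1$ we have $J\xi=-L\xi-2\Re\xi$. This operator has eigenvalues $0,-2$ on constant vectors and is strictly dissipative on the invariant subspace $E\xi=0$.

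## III. Stability Analysis

We use the quantities

$$
\rho=|v|^2,\qquad x=|Ev|^2,\qquad y=\|v-Ev\|^2,\qquad s=E\rho=x+y.
$$

Since $\dot s\le2s(1-s)$, all trajectories are bounded and $\limsup s\le1$. If the gap is at least $\lambda$, Lemma 1 in the Appendix gives, for every constant $b\ge0$,

$$
\tfrac12\tfrac{d}{dt}(y-bx)\le(1-\lambda-s)(y-bx)-x\Big(b\lambda-\tfrac{(1+b)^2}{4}y\Big). \tag{4}
$$

### A. Relaxed Conditions for Stability

**Theorem 1.** *Under Condition 1, the system is almost globally stable if (i) $\chi<4/3$, or (ii) $\theta=0$ and $\chi<2$.*

*Proof.* (i) By (4) with $b=0$ and $\lambda=1/\chi>3/4$, every trajectory eventually satisfies $y\le1/4$. It also eventually satisfies $x\le4/3$. We consider only times after which both bounds hold, and we now use (4) with $\lambda=3/4$.

Suppose that $Q:=3x-y$ is positive at one such time. Taking $b=3$ and using $x\ge Q/3$, we get

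$$
\tfrac12\dot Q\ge(\tfrac14-s)Q+\tfrac54x\ge(\tfrac23-s)Q.
$$

Thus $Q$ stays positive. Since $s=(Q+4y)/3$, we also get $\dot Q\ge\frac23Q(1-Q)$, so $\liminf Q\ge1$. Together with the case $b=0$, the displayed inequality yields

$$
\tfrac12\tfrac d{dt}(y/Q)\le\big(\tfrac x4-\tfrac5{12}\big)\,y/Q\le-\tfrac1{12}\,y/Q .
$$

Hence $y\to0$. The limit set is a compact invariant set of nonzero constant vectors, so it lies in $\mathcal T$.

Every other trajectory enters the closed set $\mathcal Z$ of states whose entire forward trajectory satisfies $3x\le y\le1/4$. The time-$n$ maps are local diffeomorphisms, so it suffices to show that $\mathcal Z$ is null.

On $\mathcal Z$, put $q=y-x$, $r=\frac14-q$, and $\epsilon=\frac72r\in[0,\frac78]$. The case $b=1$ of (4) reads $\frac12\dot q\le qr-x(1-r-x)$. Using $s=q+2x$ and $3r=12r(q+r)$, we find

$$
\dot\epsilon+\tfrac34(1-\epsilon^2)-3s\ \ge\ r(5q-7x)+\tfrac{45}{16}r^2+x(1-7x)\ \ge\ 0, \tag{5}
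$$

because $q\ge2x$ and $x\le1/12$.

Now take two trajectories $v,v'$ in $\mathcal Z$. Let $\hat\epsilon=(\epsilon+\epsilon')/2$ and $h=\frac32(s+s')$. By (5) and convexity, $\dot{\hat\epsilon}+\frac34(1-\hat\epsilon^2)\ge h$. For $b(t):=(1+\hat\epsilon)/(1-\hat\epsilon)\in[1,15]$, this is equivalent to

$$
\tfrac12\dot b+\tfrac34b\ge\tfrac14(1+b)^2h. \tag{6}
$$

The difference $\xi=v-v'$ obeys $\dot\xi=(I-L-\hat H)\xi$, where $\hat H$ is the average of $H$ over the segment from $v'$ to $v$. Write $\xi=c+u$ with $c=E\xi$. By convexity of the squared norm, $\langle c,\hat Hc\rangle\le h|c|^2$. The function $W=b|c|^2-\|u\|^2$ therefore satisfies

$$
\begin{aligned}
\tfrac12\dot W&=\tfrac12\dot b|c|^2+W+\langle u,Gu\rangle+\langle\xi,\hat H\xi\rangle-(1+b)\langle c,\hat H\xi\rangle\\
&\ge\tfrac14W+\big(\tfrac12\dot b+\tfrac34b-\tfrac14(1+b)^2h\big)|c|^2\ \ge\ \tfrac14W.
\end{aligned}
$$

Here we used $\langle u,Gu\rangle\ge\frac34(b|c|^2-W)$, completed the square in $\hat H$, and applied (6). As $W$ is bounded, $W(0)\le0$. In particular, two distinct points of $\mathcal Z$ cannot differ by a constant vector. By Fubini's theorem, $\mathcal Z$ is null.

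(ii) For $\theta=0$, (3) is the gradient flow of the polynomial $\frac12\langle v,Gv\rangle+\frac14E(1-\rho)^2$. Bounded trajectories of analytic gradient flows converge to equilibria (Łojasiewicz's theorem, see [13]). By Lemma 1, every equilibrium outside $\mathcal T$ has $s<1/2$. Its Jacobian is symmetric, and the average of $\langle c,Jc\rangle$ over $c\in\{1,j\}$ is $1-2s>0$. Hence the Jacobian has a positive eigenvalue.

Each such equilibrium has a neighborhood in which all trajectories that never leave lie on a center-stable manifold of positive codimension [14, Thm. III.7]. Countably many of these neighborhoods cover the equilibria outside $\mathcal T$. These equilibria therefore attract only a null set. ∎

### B. Existence of Spurious Stable Steady States

Define

$$
\chi_\star=\frac{1+\sqrt{13}}3,\qquad \lambda_\star=\frac1{\chi_\star}=\frac{\sqrt{13}-1}4 .
$$

The number $\lambda_\star$ is the positive root of $3-2\lambda-4\lambda^2$.

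**Theorem 2.**

*(i) Let $\chi_0>\chi_\star$, $\varphi\in(0,\pi/2)$, and $\varepsilon>0$. There is a system satisfying Condition 1, with $\chi\le\chi_0$ and $\theta\le\varepsilon$, that has an exponentially stable spurious steady state. All its lines with $\varphi_{kl}\ne\varphi$ are incident to a set of at most $\varepsilon N$ converters.*

*(ii) For every $\chi_0>3/2$, there is a system satisfying Condition 1, with $\chi\le\chi_0$ and suitable $\varphi$ and $\theta<\pi/2$, that has an exponentially stable spurious steady state.*

In the construction we allow nodes to have *masses* $m_k>0$:

$$
m_k\dot v_k=-\sum_lw_{kl}(v_k-v_l)+m_k(1-|v_k|^2)v_k. \tag{7}
$$

The Laplacian and the gap then refer to $\operatorname{diag}(m)^{-1}L$ and $\operatorname{diag}(m)^{-1}G$. Lemma 2 converts such a network into one with identical converters.

*1) The ring and its attachment.* Fix $\lambda\in(0,1)$ and $\tau\ge0$. Take a ring of $n\ge5$ nodes of mass $1/n$. Choose its common line weight so that the $i$th Fourier mode has Laplacian eigenvalue

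$$
\beta_i=\lambda(1+j\tau)\frac{\sin^2(\pi i/n)}{\sin^2(\pi/n)} .
$$

An *attachment* is a further network, possibly disconnected, with positive real weights, masses $m_k$, and *rates* $\kappa_k$ satisfying $\Re\kappa_k>\lambda$. Its node $k$ is joined to every ring node with weight $m_k\kappa_k/n$.

The combined network has gap at least $\lambda$. To see this, split its vectors into two orthogonal invariant subspaces. On zero-mean vectors supported on the ring, the ring lines give the bound. For a vector equal to $c$ on the ring and to $u$ on the attachment, the joining lines contribute at least $\lambda\sum m_k|u_k-c|^2$ to the quadratic form. This is at least $\lambda$ times the squared distance to the constants.

Let $T$ be the Laplacian of the attachment plus $\operatorname{diag}(\kappa)$, so that $T1=\kappa$. It is symmetric for the bilinear form $(u,u')=\sum m_ku_ku_k'$. We describe the attachment by the data

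$$
p=(1,1),\qquad \nu=(1,\kappa),\qquad g(\mu)=\big(1,(T-\mu)^{-1}1\big).
$$

They satisfy

$$
\big(\kappa,(T-\mu)^{-1}\kappa\big)=\nu+p\mu+\mu^2g(\mu). \tag{8}
$$

Define real numbers $R,\omega$ by $R+j\omega=1-\beta_1-\nu$. If $R>0$, there is a spurious steady state of frequency $\omega$, the *twisted state*. It has $v_k=\sqrt R\,e^{2\pi jk/n}$ on the ring and $v=0$ on the attachment.

*2) Linearization.* Let $a_i$, with $i$ taken modulo $n$, be the Fourier coefficients of a perturbation on the ring. Let $u$ be the perturbation on the attachment. Then

$$
\begin{aligned}
\dot a_i&=-(R+\beta_i-\beta_1)a_i-R\bar a_{2-i}+\delta_{i0}\,(\kappa,u),\\
\dot u&=(1-j\omega-T)u+a_0\kappa .
\end{aligned}
$$

The mode $i=1$ has eigenvalues $0$ and $-2R$. For $i\notin\{0,1,2\}$, half the derivative of $|a_i|^2+|a_{2-i}|^2$ equals

$$
-R|a_i+\bar a_{2-i}|^2-\Re(\beta_i-\beta_1)|a_i|^2-\Re(\beta_{2-i}-\beta_1)|a_{2-i}|^2 .
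$$

This is negative definite, because both real parts are nonnegative and, for $n\ge5$, at most one vanishes.

The remaining block is complex-linear in $(a_0,\bar a_2,u)$. Write an eigenvalue as $1-j\omega-\mu$, so that it has nonnegative real part exactly when $\mu\in\mathcal H$. Eliminating $\bar a_2$ and $u$ and using (8) gives $\Delta(\mu)a_0=0$, where

$$
\Delta(\mu)=2R-\mu-\frac{R^2}{d-\mu}-p\mu-\mu^2g(\mu),\qquad d=1-j\omega+R+\bar\beta_2-\bar\beta_1. \tag{9}
$$

Note that $d\notin\mathcal H$. Thus *the twisted state is exponentially stable if $T$ has no eigenvalue in $\mathcal H$ and $\Delta$ has no zero in $\mathcal H$.*

Let $\Delta_0$ denote (9) for the bare ring, where $p=\nu=g=0$. In that case $R=1-\lambda$ and $\Re d>2$, and

$$
d\to2+2\lambda-2j\lambda\tau\qquad(n\to\infty). \tag{10}
$$

*3) Removing the unstable mode.* A converter at zero voltage can amplify perturbations at rates up to $1-\lambda$ without reducing the gap. The next result uses this amplification to remove a ring mode that grows more slowly than $1-\lambda$.

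**Proposition 1.** *Let $\mathcal I\subset(-\pi/2,\pi/2)$ be an open interval containing $0$, and let*

$$\mathcal R=\{\kappa:\Re\kappa>\lambda,\ \arg\kappa\in\mathcal I\}.$$

*Suppose that $\Delta_0$ has a zero $\mu_0\in\mathcal R$ with $\Re\mu_0<1$. Then there are attachments of arbitrarily small total mass, with all rates in $\mathcal R$, for which the twisted state is exponentially stable.*

*Proof.* The two zeros of $\Delta_0$ sum to $2R+d$, so the second lies outside $\mathcal H$. Let $\Delta_p$ be (9) for a single attached node of mass $p$ and rate $2$. Its data are $\big(p,\,2p,\,p/(2-\mu)\big)$. The coefficients of the cubic $(2-\mu)(d-\mu)\Delta_p$ are continuous at $p=0$. For small $p>0$, therefore, $\Delta_p$ has exactly one zero in $\mathcal H$. This zero is simple and lies in $\mathcal R$, and we still have $R>0$ and $\Re d>2$. Fix such a $p$.

Lemma 3 provides a density $m>0$ and a curve $K:\mathbb T\to\mathcal R$ with $\int_{\mathbb T}m=p$ and $\int_{\mathbb T}mK=2p$. They have the following two properties. First, $C(t):=\int_{\mathbb T}me^{-tK}$ is $O(e^{-3t/2})$. Second, inserting the data

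$$
p,\qquad 2p,\qquad \tilde g(\mu)=\int_0^\infty e^{\mu t}C(t)\,dt \tag{11}
$$

into (9) gives a function $\tilde\Delta$ without zeros in $\mathcal H$.

It remains to approximate (11) by a finite attachment whose matrix $T$ has no eigenvalue in $\mathcal H$. For small $\epsilon>0$, take the auxiliary ring of Lemma 4, with its potential $V$, matrix $T_0$, and response $\Theta(t)$. For each $M$th root of unity $\zeta$, attach one copy of it. Multiply the masses and weights of this copy by $m(\zeta)/M$, and give it the rates $K(\zeta)+V_k$.

These rates lie in a fixed compact subset of $\mathcal R$ for small $\epsilon$, since $K(\mathbb T)+[0,4]$ is compact in $\mathcal R$. On each copy, $T=T_0+K(\zeta)$ has no eigenvalue in $\mathcal H$.

As $M\to\infty$, the data of the attachment converge to

$$
p,\qquad 2p+O(\epsilon),\qquad \int_0^\infty e^{\mu t}C(t)\Theta(t)\,dt .
$$

The last convergence is uniform on $\mathcal H$, because $e^t|\Theta(t)|$ is integrable and the Riemann sums for $C(t)$ are bounded and converge pointwise. The last limit differs from $\tilde g$ by at most $\epsilon\int_0^\infty te^t|C(t)|\,dt$. Letting $\epsilon\to0$, we obtain a sequence of attachments with $\Delta\to\tilde\Delta$ uniformly on compact subsets of $\mathcal H$.

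Along this sequence, the numerical range of $T$ in the mass-weighted Hermitian product stays in a fixed half-strip $\{\Re\mu\ge0,\ |\Im\mu|\le\text{const}\}$. Hence $\|(T-\mu)^{-1}\|\le1$ for $\mu\in\mathcal H$ outside a fixed disc. By (8), $\Delta(\mu)+\mu$ is uniformly bounded there. All zeros of $\Delta$ in $\mathcal H$ thus lie in a fixed compact set, on which $\tilde\Delta$ does not vanish. Far enough along the sequence, there are none. ∎

*Proof of Theorem 2.* (i) Choose $\lambda\in(1/2,\lambda_\star)$ with $\lambda>1/\chi_0$, and let $\tau=0$. Then $\Delta_0(1)<0$. By (10), as $n\to\infty$,

$$
\Delta_0(\lambda)\to2-3\lambda-\frac{(1-\lambda)^2}{2+\lambda}=\frac{3-2\lambda-4\lambda^2}{2+\lambda}>0 .
$$

For large $n$, $\Delta_0$ therefore has a real zero in $(\lambda,1)$. Apply Proposition 1 with $\mathcal I=(-\varepsilon,\varepsilon)\cap(\varphi-\pi/2,\varphi)$ and total mass below $\varepsilon$. Only the joining lines have nonreal weights. Lemma 2 gives the required system.

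(ii) Choose $\lambda\in(1/2,2/3)$ with $\lambda>1/\chi_0$. For the bare ring, $\lambda<2R<1$. Give $d$ its limiting value (10) and let $\tau\to\infty$. Then $\Delta_0$ has a zero

$$
\mu_0=2R-\frac{jR^2}{2\lambda\tau}+O(\tau^{-2}),\qquad \arg\mu_0=-\frac{R}{4\lambda\tau}+O(\tau^{-2}).
$$

Let $\mathcal I=(-1/(2\tau),\arctan\tau)$. For large $\tau$, this interval has length below $\pi/2$. Since $R<\lambda$, we also have $\mu_0\in\mathcal R$ and $\Re\mu_0<1$. These properties persist for large finite $n$. Apply Proposition 1 and Lemma 2. All weights have arguments in the closure of $\mathcal I$, so they are realized with $\varphi=\arctan\tau$. ∎

### C. Sharpness for Nearly Uniform Networks

We now show that no other topology lowers the constant in Theorem 2(i).

**Theorem 3.** *For every $\chi_0<\chi_\star$ there is $\theta_0>0$, depending only on $\chi_0$, with the following property. If Condition 1 holds, $\chi\le\chi_0$, and $\theta\le\theta_0$, then the Jacobian of every spurious steady state has an eigenvalue with positive real part.*

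*Proof.* We may assume $\chi_0>1$. Set $\lambda=1/\chi_0\in(\lambda_\star,1)$ and $\tau=\tan\theta_0<1$, so that $|\Im w_{kl}|\le\tau\Re w_{kl}$. A spurious steady state satisfies

$$
(L+j\omega)v=(1-\rho)v, \tag{12}
$$

and $0<s\le1-\lambda$ by Lemma 1. Let $M_i=E\rho^i$. Multiplying (12) by $\bar v$ and averaging gives $\langle v,Gv\rangle=s-M_2$ and $\omega s=-\langle v,Bv\rangle$. Hence $M_2\le s$ and $|\omega|\le\tau$.

For a line $kl$, put $z=(v_k-v_l)(\bar v_k+\bar v_l)/2$. Then

$$
(\rho_k\bar v_k-\rho_l\bar v_l)(v_k-v_l)=\tfrac12(\rho_k+\rho_l)|v_k-v_l|^2+2z\,\Re z .
$$

The real part is at least $|z|^2=|v_k^2-v_l^2|^2/4$, and the imaginary part has modulus at most $|z|^2$. Taking the inner product of (12) with $\rho v$ therefore gives

$$
\langle v^2,Gv^2\rangle\le\tfrac4{1-\tau}(M_2-M_3). \tag{13}
$$

Let $S=G+H(v)$, and consider the test vectors $\xi_c=c-t\bar cv^2$ with $t$ real. Averaged over $c\in\{1,j\}$, their squared norm is $1+t^2M_2$, and $\langle\xi_c,(S-\lambda)\xi_c\rangle$ equals

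$$
2s-\lambda-2tM_2+t^2\big(\langle v^2,Gv^2\rangle+2M_3-\lambda M_2\big).
$$

By (13) and $M_3\ge sM_2$, the last bracket is at most $DM_2$, where $D=\frac{4(1-s)}{1-\tau}+2s-\lambda\ge2$. Choose $t=1/D$. Since $M_2\ge s^2$, the average is at most $2s-\lambda-s^2/D$. As $\tau\to0$, this bound converges uniformly on $0\le s\le1-\lambda$ to

$$
f(s)=2s-\lambda-\frac{s^2}{4-\lambda-2s}.
$$

The function $f$ is increasing on this interval, and

$$
f(1-\lambda)=\frac{3-2\lambda-4\lambda^2}{2+\lambda}=:-4\epsilon<0.
$$

Since $1+t^2M_2\le2$, the operator $S$ has an eigenvalue at most $\lambda-\epsilon$ once $\tau$ is small in terms of $\lambda$.

The quadratic form of $S$ is at least $\lambda\|\xi\|^2$ on the subspace $E\xi=0$, which has real codimension two. So $S$ has at most two eigenvalues below $\lambda$, and at most one in $(\lambda-\epsilon,\lambda)$. Pick $\mu$ in this interval at distance at least $\epsilon/4$ from the spectrum. Then $I+S\preceq(1+8/\epsilon)|\mu-S|$.

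We have $J=I-S-j(B+\omega)$, and the Cauchy–Schwarz inequality gives

$$
|\langle\xi,j(B+\omega)\xi'\rangle|\le\tau\|(I+S)^{1/2}\xi\|\,\|(I+S)^{1/2}\xi'\| .
$$

Let $W=\langle\operatorname{sign}(\mu-S)\xi,\xi\rangle$. If $\tau\le(1+8/\epsilon)^{-1}$, then along $\dot\xi=J\xi$,

$$
\tfrac12\dot W\ge(1-\mu)W+\big\langle\xi,\big(|\mu-S|-\tau(I+S)\big)\xi\big\rangle\ge(1-\mu)W .
$$

The form $W$ takes positive values and $\mu<1$, so some solution grows exponentially. ∎

## IV. Case Studies

### A. A Ring at Gain Ratio 1.6

Let $\lambda=0.625$ and $\tau=0$, and let $n$ be large. The twisted state of the bare ring has about $61\%$ of the desired voltage amplitude. From (9) and (10), $\mu_0\approx0.695$. The state is unstable with growth rate about $0.305$, which is below $1-\lambda=0.375$.

If the attachment has real rates, Theorem 1(ii) makes the resulting network of identical converters almost globally stable. If the rates may have arbitrarily small nonzero arguments, Proposition 1 makes the twisted state attracting. An open set of initial states then leads to a circulating flow at low voltage, with voltage collapse on the attachment.

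### B. A Three-Bus System With Unequal Loads

The next example shows that Theorem 1(i) does not extend to arbitrary loads.

**Proposition 2.** *Let $\bar\delta\in(0,\pi/2)$ and $\bar\gamma,\varepsilon\in(0,1)$. There is a three-bus system (1) that satisfies the eigenvector and setpoint assumptions preceding (2), has*

$$\max_k\Re(e^{j\varphi}\varsigma_k)+\alpha=(1+4\varepsilon)\lambda_2,$$

*and has an exponentially stable steady state with zero voltage at one bus. Hence the right-hand side of (2) cannot be multiplied by any constant larger than one.*

*Proof.* Take $\eta=1$, $\varphi=\pi/2$, and $\alpha=1+4\varepsilon$, and work in the frame rotating at $\omega_0$. Join buses 1 and 2 to bus 3 with admittance $b-j$, where $b$ is large. Then $e^{j\varphi}Y=(1+jb)L_0$. The matrix $L_0$ has eigenvalues $0,1,3$ with eigenvectors $(1,1,1)$, $(1,-1,0)$, $(1,1,-2)$. In particular, $\lambda_2=1$.

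Choose $A:=e^{j\varphi}\operatorname{diag}(\varsigma)=\operatorname{diag}(0,0,-3(1-\varepsilon))$. As $b\to\infty$, the real parts of the eigenvalues of $A-(1+jb)L_0$ tend to $-1+\varepsilon$, $-1$, and $-5+2\varepsilon$. The dominant eigenvector tends to $(1,1,1)$, and its first two entries are equal. Use its amplitudes as voltage setpoints, with $v_1^\star=v_2^\star=1$.

The vector $\sqrt{4\varepsilon/\alpha}\,(1,-1,0)$ is a steady state of frequency $-b$, with linearization

$$
\dot\xi=\big(\alpha+A-L_0+jb(I-L_0)\big)\xi-4\varepsilon\operatorname{diag}(1,1,0)(2\xi+\bar\xi).
$$

On multiples of $(1,-1,0)$, the eigenvalues are $0$ and $-8\varepsilon$. On the complementary invariant subspace, the leading real-linear operator $jb(I-L_0)$ has the simple eigenvalues $\pm jb$ and $\pm2jb$. First-order perturbation theory shows that the real parts of the corresponding eigenvalues tend to $-\varepsilon/3$ and $-4+10\varepsilon/3$. Both are negative. ∎

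## V. Conclusion

For equally loaded converters on static lines, the gain bound of [3] can be raised by one third, but not by more than one half. As the mismatch tends to zero, the exact threshold for spurious stable steady states tends to $(1+\sqrt{13})/3$, although exactly matched networks are almost globally stable for $\chi<2$. Margins proved for a uniform $r/\ell$ ratio therefore need not survive a small angle tolerance uniformly over networks.

The examples of Theorem 2 are worst cases, and we give no bound on their size or on their basins of attraction. Theorem 3 concerns steady states and does not exclude other attractors. The exact constant for almost global stability at arbitrary mismatch remains open within $[4/3,3/2]$.

## Appendix

**Lemma 1.** *Suppose that the gap of (3) is at least $\lambda$. Then (4) holds. If $\lambda\ge1/2$, every spurious steady state has $s\le1-\lambda$.*

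*Proof.* Let $c=Ev$, $\sigma=(E(\rho-s)^2)^{1/2}$, and $\Gamma=E[(\rho-s)\Re(\bar c(v-c))]$. Then $|\Gamma|\le\sigma\sqrt{xy}$. We have $\dot c=c-E(\rho v)$ and $\frac12\dot s=s-s^2-\sigma^2-\langle v,Gv\rangle$. Hence

$$
\tfrac12\dot x=x(1-s)-\Gamma,\qquad \tfrac12\dot y\le y(1-\lambda-s)-\sigma^2+\Gamma. \tag{14}
$$

Now (4) follows from $(1+b)\Gamma-\sigma^2\le(1+b)^2xy/4$.

At a spurious steady state, $y>0$ and $\dot x=\dot y=0$. The case $b=0$ gives $y+\frac34x\le1-\lambda\le\frac12$, so $x+2y\le1$. Suppose that $s>1-\lambda$. Then (14) gives $\sigma^2<\Gamma\le\sigma\sqrt{xy}$, and thus $0<\Gamma<xy$. Since $\Gamma=x(1-s)$, we obtain $x+2y>1$, a contradiction. ∎

**Lemma 2.** *Suppose that (7) has gap at least $\lambda\in(0,1)$ and an exponentially stable spurious steady state. For every $\lambda'<\lambda$, there is a network (3) with gap at least $\lambda'$ that also has such a state. It arises by replacing nodes with clusters whose sizes are, to any prescribed accuracy, proportional to the masses. Lines between clusters keep their arguments, and lines within clusters have real weights.*

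*Proof.* The zero eigenvalue of the Jacobian is simple, with eigenvector $jv$. The implicit function theorem, applied to $\omega$ and to $v$ modulo rotation, shows that the stable state persists under small changes of the masses. We may thus make the masses rational while keeping the gap above $\lambda'$. Scaling all masses and weights by a common factor makes the masses integers.

Replace node $k$ by $m_k$ converters, joined pairwise with weight $2$. Replace line $kl$ by all $m_km_l$ lines between the two clusters, each with weight $w_{kl}/(m_km_l)$. Vectors that are constant on clusters evolve by (7). Vectors with zero sum on every cluster form a complementary invariant subspace for $G$ and $J$. On it, $G\succeq2I$, so $J$ is strictly dissipative. ∎

**Lemma 3.** *Let $\mathcal R$ be as in Proposition 1, $p>0$, and $\Re d>2$. Let $\Delta_p$ be a rational function that is $O(|\mu|)$ at infinity and whose only finite poles are simple ones at $2$ and $d$. Suppose that its only zero in $\mathcal H$ is a simple zero $\mu_p\in\mathcal R$. Then there are continuous functions $m:\mathbb T\to(0,\infty)$ and $K:\mathbb T\to\mathcal R$ such that*

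$$
\int_{\mathbb T}m=p,\qquad \int_{\mathbb T}mK=2p,\qquad C(t):=\int_{\mathbb T}me^{-tK}=O(e^{-3t/2}).
$$

*Moreover, $\int_0^\infty e^{\mu t}C(t)\,dt=p/(2-\mu)+h(\mu)$ on $\mathcal H$, where $\Delta_p-\mu^2h$ has no zero in $\mathcal H$.*

*Proof.* The segment $[\mu_p,2]$ has a bounded convex open neighborhood in $\mathcal R$ whose closure avoids $0$ and $d$. By rescaling a Riemann map onto this neighborhood, we obtain a map $K$ into it that is conformal near the closed unit disc and satisfies $K(0)=2$. We can arrange that the segment lies in $\mathcal D:=K(\{|\zeta|<r\})$ for some $r<1$.

The function $\log\frac{\mu_p-\mu}{2-\mu}$ is analytic off the segment, including at infinity. The set $\mathcal D$ is connected and contains $2$. By Runge's theorem [15, Thm. 13.6], the logarithm is therefore a uniform limit, on the complement of $\mathcal D$, of polynomials $P_i$ in $1/(2-\mu)$. The points $0,d,\infty$ are interior to this complement. By adding Hermite interpolants of degree at most five in $1/(2-\mu)$, which tend to zero, we make the approximation error vanish to second order at these three points. Put

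$$
\tilde\Delta=\Delta_p\,\frac{2-\mu}{\mu_p-\mu}\,e^{P_i},\qquad h=\frac{\Delta_p-\tilde\Delta}{\mu^2}.
$$

Then $\tilde\Delta$ has no zero in $\mathcal H$. The function $h$ is analytic on $\mathbb C\setminus\{2\}$ and is $O(|\mu|^{-3})$ at infinity. It tends to zero uniformly on $\partial\mathcal D$ as $i\to\infty$.

Expand $f(\zeta):=-h(K(\zeta))K'(\zeta)\zeta=\sum_{k\in\mathbb Z}c_k\zeta^k$ on the punctured disc. The decay of $h$ gives $c_0=0$, and Cauchy's estimate gives $|c_{-k}|\le r^k\max_{|\zeta|=r}|f|$. For large $i$, the real function

$$
m(\zeta)=p+2\Re\sum_{k\ge1}c_{-k}\zeta^{-k}
$$

is therefore positive on $\mathbb T$. On $\mathbb T$, the function $m-p-f$ has only Fourier modes of positive index. For every entire function $\Psi$, it follows that

$$
\int_{\mathbb T}m\,\Psi(K)=p\Psi(2)+\int_{\mathbb T}f\,\Psi(K)=p\Psi(2)-\frac1{2\pi j}\oint_{|\kappa-2|=1/2}h(\kappa)\Psi(\kappa)\,d\kappa .
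$$

The choices $\Psi=1$ and $\Psi=\kappa$ give the two moments. The choice $\Psi=e^{-t\kappa}$ gives the decay of $C$. Integrating this last identity against $e^{\mu t}$ and applying Cauchy's formula outside the circle gives $p/(2-\mu)+h(\mu)$. ∎

The last lemma is a discrete version of Gasymov's observation [8] that a periodic potential with only positive Fourier modes does not move the spectrum.

**Lemma 4.** *For every $\epsilon>0$, there is a ring with total mass one, positive real weights, and numbers $V_k$ within distance $\epsilon$ of $[0,4]$, with the following properties. Its Laplacian plus $\operatorname{diag}(V)$, denoted by $T_0$, has no eigenvalue in $\mathcal H$. Moreover, $|(1,V)|\le\epsilon$, and $\Theta(t):=(1,e^{-tT_0}1)$ satisfies $|\Theta(t)-1|\le\epsilon t$ for $t\ge0$.*

*Proof.* Let $F(\zeta)=2-\sum_{l=1}^Df_l\zeta^l$, where $f_l$ is proportional to $1/l$ and $\sum f_l=2$. Then $F(1)=0$ and $0\le\Re F\le4$ on $\mathbb T$. The partial sums of $\sum\sin(lx)/l$ are uniformly bounded, so $|\Im F|\le\epsilon/2$ on $\mathbb T$ for large $D$. Fix such a $D$. Choose a smooth $\psi>0$ on $\mathbb T$, concentrated near $1$, with

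$$
\int_{\mathbb T}\psi^2|F|^2<(\epsilon/2)^2\int_{\mathbb T}\psi^2 .
$$

Sample $F$ and $\psi$ at the $q$th roots of unity. Let $\Lambda$ be the unit-mass ring Laplacian on these points, with weights $\delta q^2$. Since $\psi$ is smooth, we can fix $\delta>0$ such that $|\Lambda\psi|/\psi\le\epsilon/2$ for all $q$. With $Z=\sum\psi_k^2$, take the masses $\psi_k^2/Z$, the weights $\delta q^2\psi_k\psi_{k+1}/Z$, and $V=F+(\Lambda\psi)/\psi$. Direct substitution gives

$$
T_0=\operatorname{diag}(\psi)^{-1}\big(\Lambda+\operatorname{diag}(F)\big)\operatorname{diag}(\psi).
$$

Since $\Re F\ge0$, the map $e^{-tT_0}$ is a contraction in the mass-weighted norm. For large $q$, the vector $T_01=V$ has norm at most $\epsilon$. This proves the bounds on $(1,V)$ and $\Theta$.

Suppose that $(\Lambda+\operatorname{diag}(F))u=\mu u$ with $\mu\in\mathcal H$. The Fourier coefficients of $u$, indexed modulo $q$, satisfy

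$$
(\Lambda_i+2-\mu)\hat u_i=\sum_{l=1}^Df_l\hat u_{i-l},\qquad \Lambda_i=4\delta q^2\sin^2(\pi i/q).
$$

Let $U_i=\max_{0\le l<D}|\hat u_{i-l}|$. Then $|\hat u_i|\le2U_{i-1}/(1+\Lambda_i)$, so $U_i\le2U_{i-1}$ for all $i$. Since $\Lambda_i\ge16\delta i^2$ for $|i|\le q/2$, we have $U_i\le U_{i-1}$ except at no more than $1+\delta^{-1/2}$ indices. For large $q$, passing through $D$ consecutive indices near $q/2$ multiplies $U$ by at most $2/(\delta q^2)$.

One full cycle therefore multiplies $U$ by at most $2^{2+\delta^{-1/2}}/(\delta q^2)$. This factor is below one for large $q$, which forces $u=0$. ∎
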